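# The Bias of Mini-batch Energy Losses with Random-Path Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2024) train diffusion models with an augmented mini-batch energy loss whose kernel is a random-path sliced Wasserstein distance (RPSW or IWRPSW), and they regard this loss as a distance. We show that it is not one, and we determine how far from the data its minimization can lead. We work in dimension $d\ge2$, with von Mises–Fisher perturbations or Power Spherical perturbations of concentration $\kappa>1$.

First, take the kernel $\mathrm{RPSW}_p^p$ with $p>1$, an affine augmentation or none, and non-integer $\kappa$ in the Power Spherical case. At every batch size $m\ge2$, no data distribution other than a point mass is a local minimizer of its own loss. Moreover, whatever the data, no distribution with a density is a local minimizer.

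Second, take any positive power of $\mathrm{RPSW}_p$ or $\mathrm{IWRPSW}_p$ as the kernel, and any fixed Lipschitz augmentation. For measures on the unit ball, the worst-case sliced Wasserstein distance between the augmented data and an augmented near-minimizer has exact order $m^{-1/(2p)}$.

## 1. Introduction

The sliced Wasserstein (SW) distance (Bonneel et al., 2015) is a common loss for generative models because it only requires sorting. In training it is evaluated on mini-batches, and an expected mini-batch transport cost need not be minimized by the data distribution (Bellemare et al., 2017). The mini-batch energy distance (Salimans et al., 2018) aims to correct this by subtracting the cost between two data batches and the cost between two model batches. With the kernel $\mathrm{SW}_2$, the correction is exact: the data distribution is the unique minimizer at every batch size (Kolouri et al., 2016; Lyons, 2013).

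Nguyen et al. (2024) replace uniform projecting directions by *random paths*, which are perturbed directions of $X-Y$ for $X$ and $Y$ drawn from the two input measures. Their best diffusion models use the resulting distances, RPSW and IWRPSW, as kernels of a mini-batch energy loss, after appending a feature $g(x)$ to each point. In their Section 4.3 they state that this loss is a valid distance for any $g$. We ask how much of that guarantee can hold.

The obstacle is that each of the three terms of the loss has its own slicing distribution. Moving a point very slightly hardly changes any projected distance, but it can turn the path to a nearby point through a right angle. A model can therefore make its paths to the data less discriminative than its paths to itself, at almost no transport cost. The loss rewards this.

**Contribution.** The following results hold under the standing assumptions of Section 2.

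1. For the kernel $\mathrm{RPSW}_p^p$ with $p>1$, the failure is universal. At every batch size $m\ge2$, every non-Dirac data distribution is beaten by arbitrarily small perturbations of itself, and every local minimizer gives positive mass to a Lipschitz hypersurface (Theorem 1). Here $g$ is affine or absent, and a Power Spherical concentration must be non-integer.

2. For all positive powers of RPSW and IWRPSW, and for every fixed Lipschitz $g$, the worst-case bias on the unit ball has exact order $m^{-1/(2p)}$ (Theorem 2). Thus no fixed Lipschitz augmentation makes the loss nonnegative at large batch sizes. The uncorrected loss already has bias at most of this order.

3. Random paths can be used without bias. It suffices to share one slicing distribution among the three terms and to use the kernel $W_2$ on each slice (Proposition 2).

**Organization.** Section 2 defines the loss. Section 3 states the results, and Section 4 discusses their scope. Proofs and related works are in the Appendices.

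**Notations.** We write $d\theta$ for the uniform probability measure on the unit sphere, and $\theta\sharp\mu$ for the law of $\theta\cdot X$ when $X\sim\mu$. The set $\mathcal P_p(\mathbb R^d)$ consists of the probability measures with finite $p$-th moment. The empirical measure of a batch $X$ is $P_X$, and $\operatorname{dir}(z)=z/|z|$. A *Lipschitz hypersurface* is a rotated graph of a Lipschitz function $\mathbb R^{d-1}\to\mathbb R$.

## 2. Preliminaries

**Random-path sliced Wasserstein.** For $p\ge1$, let $w(\theta)=W_p^p(\theta\sharp\mu,\theta\sharp\nu)$, so that $\mathrm{SW}_p^p(\mu,\nu)=\int w(\theta)\,d\theta$. To sample the random-path slicing distribution $\sigma_{\mu,\nu}$, draw $X\sim\mu$ and $Y\sim\nu$ independently. Then draw $\theta$ from a von Mises–Fisher (vMF) or Power Spherical (PS) law with center $\operatorname{dir}(X-Y)$ and concentration $\kappa$.

Since $w$ is even, only the even part of this law matters. For a center $u$, it has density $q(\theta\cdot u)$, where
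$$q(t)\propto\cosh(\kappa t)\quad\text{(vMF)},\qquad q(t)\propto(1+t)^\kappa+(1-t)^\kappa\quad\text{(PS)}.$$
With $\theta_1,\dots,\theta_L$ i.i.d. from $\sigma_{\mu,\nu}$, the two distances of Nguyen et al. (2024) are
$$\mathrm{RPSW}_p^p(\mu,\nu)=\mathbb E\int w(\theta)\,q\big(\theta\cdot\operatorname{dir}(X-Y)\big)\,d\theta,\qquad \mathrm{IWRPSW}_p^p(\mu,\nu)=\mathbb E\,\frac{\sum_l w(\theta_l)f(w(\theta_l))}{\sum_l f(w(\theta_l))}.$$

**Standing assumptions.** Throughout, $d\ge2$, and $f:[0,\infty)\to(0,\infty)$ is continuous and increasing. We take $0<\kappa<\infty$ for vMF and $1<\kappa<\infty$ for PS. Then $q$ is continuous, positive, and strictly increasing in $|t|$, and
$$(\min q)\,\mathrm{SW}_p^p\le\mathrm{RPSW}_p^p\le\mathrm{IWRPSW}_p^p\le L\,\mathrm{RPSW}_p^p\le L(\max q)\,\mathrm{SW}_p^p.\tag{1}$$
The second inequality is Chebyshev's sum inequality. The third holds because each normalized weight is at most one.

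**Mini-batch energy loss.** Let $F(x)=(x,g(x))$ for a fixed Lipschitz function $g:\mathbb R^d\to\mathbb R$, or let $F(x)=x$ if there is no augmentation. Write $\bar\mu=F\sharp\mu$. For $\mathcal D\in\{\mathrm{RPSW}_p,\mathrm{IWRPSW}_p\}$, $r>0$, and independent batches $X\sim\mu^{\otimes m}$ and $Y\sim\nu^{\otimes m}$, set
$$K_m(\mu,\nu)=\mathbb E\,\mathcal D^r(F\sharp P_X,F\sharp P_Y),\qquad G_m(\mu,\nu)=2K_m(\mu,\nu)-K_m(\mu,\mu)-K_m(\nu,\nu).$$
We call $\mathcal D^r$ the kernel, $\mu$ the data, and $\nu$ the model. Note that $G_m(\mu,\mu)=0$.

Nguyen et al. (2024) define the loss with $r=1$. Their Algorithm 3 uses $r=2$ and halves the batches in the last two terms. To allow unequal batch sizes, we also set
$$G_{n,m}(\mu,\nu)=2K_n(\mu,\nu)-K_m(\mu,\mu)-K_m(\nu,\nu).$$
When $r=p$, Monte Carlo estimation of the kernel does not change these expectations. To resolve ties, we let $\operatorname{dir}(0)$ be a fixed unit vector, parallel to $F(\mathbb R^d)$ when $F$ is affine.

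## 3. Bias of Random-Path Mini-batch Energy Losses

### 3.1. Instability at Every Batch Size $m\ge2$

The effect is already visible in a location family.

**Proposition 1.** *Take the kernel $\mathrm{RPSW}_2^2$, no augmentation, and $m\ge2$. Let $\mu$ be the standard Gaussian on the line $\mathbb Re_1\subset\mathbb R^d$, and let $\nu_t$ be its translate by $te_2$. There is $c_m>0$ such that*
$$G_m(\mu,\nu_t)=-c_m|t|+o(|t|)\qquad\text{as }t\to0.$$

The proof is in Appendix A.1. The true parameter is thus a strict local *maximum* of the loss. In this example the data have an obviously uninformative direction. Our first theorem needs no such direction, and it applies, for instance, to the isotropic Gaussian.

**Definition 1.** A probability measure $\nu$ is *improvable* for a loss $\mathcal L$ if, for every $\delta>0$, there is a probability measure $\nu'$ with $\mathcal L(\nu')<\mathcal L(\nu)$ such that $\nu'-\nu$ has total variation at most $\delta$ and is supported in a ball of radius $\delta$.

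An improvable measure is not a local minimizer in total variation or in any Wasserstein distance, including $W_\infty$.

**Theorem 1.** *Take the kernel $\mathrm{RPSW}_p^p$ with $p>1$, and let $g$ be affine or absent. In the PS case, assume that $\kappa$ is not an integer. Let $m\ge2$, $n\ge1$ and $\mu\in\mathcal P_p(\mathbb R^d)$.*

*(i) If $\mu$ is not a point mass, then $\mu$ is improvable for $G_m(\mu,\cdot)$. In particular, this loss takes negative values.*

*(ii) Let $\nu\in\mathcal P_p(\mathbb R^d)$ not be a point mass. There is an open set $U$, independent of $\mu$, with $\nu(U)>0$ and the following property. Unless $\nu|_U$ is carried by countably many Lipschitz hypersurfaces, $\nu$ is improvable for $G_{n,m}(\mu,\cdot)$, by measures $\nu'\ll\nu$.*

*In particular, every local minimizer of $G_{n,m}(\mu,\cdot)$ gives positive mass to a Lipschitz hypersurface, and none has a density.*

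The proof is in Appendix A.2. At small scales, the second variation of the loss is an interaction energy that depends only on the direction between two points. Such an energy has a descent direction unless it is constant. The main step shows that it cannot be constant at every point of the support.

**Remark 1.** Constant $g$ is a relevant case, because the optimal GAN discriminator is constant when the model equals the data. Some restrictions on $m$ and $\kappa$ are necessary. For $p=2$ without augmentation, the kernel is a multiple of $\mathrm{SW}_2^2$ if $m=1$, or if the law is PS with $\kappa=1$. In both cases $G_m\ge0$.

### 3.2. Sharp Worst-Case Bias

Theorem 1 does not say how far from the data the minimization leads. The kernel is discontinuous where two points meet, and we do not claim that the infimum is attained. We therefore use approximate minimizers.

**Definition 2.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mu\in\mathcal P(B)$. Put $G_m^*(\mu)=\inf_{\nu\in\mathcal P(B)}G_m(\mu,\nu)\le0$. A measure $\nu\in\mathcal P(B)$ is a *near-minimizer* if $G_m(\mu,\nu)\le\frac12G_m^*(\mu)$.

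Near-minimizers always exist, and they include all exact minimizers.

**Theorem 2.** *Let $p\ge1$, $r>0$ and $\mathcal D\in\{\mathrm{RPSW}_p,\mathrm{IWRPSW}_p\}$, and let $g$ be any Lipschitz function or absent. There are $c,C,m_0>0$, depending only on $d$, $g$ and the kernel, such that the following hold.*

*(i) For all $m\ge1$ and $\mu,\nu\in\mathcal P(B)$, we have $G_m^*(\mu)\ge-Cm^{-r/(2p)}$, and*
$$G_m(\mu,\nu)\le0\quad\Longrightarrow\quad \mathrm{SW}_p(\bar\mu,\bar\nu)\le Cm^{-1/(2p)}.$$

*(ii) For each $m\ge m_0$, there is $\mu\in\mathcal P(B)$ with a density such that $G_m^*(\mu)\le-cm^{-r/(2p)}$ and every near-minimizer $\nu$ satisfies*
$$\mathrm{SW}_p(\bar\mu,\bar\nu)\ge cm^{-1/(2p)}.$$

The proof is in Appendix A.3. The argument for (i) gives the same bound whenever $K_m(\mu,\nu)\le K_m(\mu,\mu)$. Hence subtracting the two self terms gains nothing in worst-case order over the uncorrected loss. For $p=2$ the bias has order $m^{-1/4}$, whereas the kernel $\mathrm{SW}_2$ has no bias.

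**Remark 2.** For $p>1$, this rate is slower than the $\sqrt{\log m/m}$ that Proposition 2 of Nguyen et al. (2024) would imply. That proposition fails for the uniform law on two points. For this law, the expected $\mathrm{SW}_p$ error of the empirical measure has order $m^{-1/(2p)}$, as in dimension one (Bobkov & Ledoux, 2019), and (1) transfers this order to RPSW.

### 3.3. Sharing the Slicing Distribution

Suppose that the paths are drawn from extra samples, independent of the batches, and are reused in all three terms. For independent $X,X'\sim\bar\mu^{\otimes m}$ and $Y,Y'\sim\bar\nu^{\otimes m}$, put
$$\mathcal E_m(\theta)=\mathbb E\big[2W_2(\theta\sharp P_X,\theta\sharp P_Y)-W_2(\theta\sharp P_X,\theta\sharp P_{X'})-W_2(\theta\sharp P_Y,\theta\sharp P_{Y'})\big].$$

**Proposition 2.** *For all $m\ge1$ and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, we have $\int\mathcal E_m\,d\sigma_{\bar\mu,\bar\nu}\ge0$, with equality if and only if $\mu=\nu$.*

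This is a short consequence of a theorem of Lyons (2013); see Appendix A.4.

## 4. Conclusion

With a random-path kernel, the mini-batch energy loss is not a distance. Under the assumptions of Theorem 1, it is not minimized by any non-Dirac data distribution. Under those of Theorem 2, the best possible uniform guarantee is $m^{-1/(2p)}$.

These results concern the objective for a fixed $g$ and independent batches. They do not cover an adversarially updated $g$, or the simplified gradient of Nguyen et al. (2024, Remark 5), which ignores the dependence of the paths on the model. We do not track the constants in $d$ and $\kappa$, and the results do not contradict the reported image quality. We leave open whether Theorem 1 extends to IWRPSW, to $r\ne p$, or to nonlinear $g$.

## A. Proofs

### A.1. Proof of Proposition 1

For unit vectors $u$ and $v$, let $A_v(u)=\int|\theta\cdot v|^p\,q(\theta\cdot u)\,d\theta$. This function is continuous in $(u,v)$, even in $u$, and at most $1$.

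**Lemma 1.** *If $u\ne\pm v$, then $A_v(u)<A_v(v)$.*

*Proof.* The reflection that exchanges $u$ and $v$ gives
$$2\big(A_v(v)-A_v(u)\big)=\int\big(|\theta\cdot v|^p-|\theta\cdot u|^p\big)\big(q(\theta\cdot v)-q(\theta\cdot u)\big)\,d\theta.$$
The integrand is positive almost everywhere. ∎

By symmetry, $\int\theta\theta^\top q(\theta\cdot u)\,d\theta=\lambda uu^\top+(1-\lambda)I/d$ for some $\lambda$. Lemma 1 with $p=2$ gives $\lambda>0$.

Write the batches as $(X_ie_1)_i$ and $(Y_ie_1+te_2)_i$, with independent standard Gaussians $X_i,Y_i$. Let $w_0=W_2^2(P_X,P_Y)$, and let $M$ be the mean of the $X_i$ minus the mean of the $Y_i$. The projected cost is
$$w(\theta)=\theta_1^2w_0-2t\,\theta_1\theta_2M+t^2\theta_2^2,$$
where $\theta_1,\theta_2$ are coordinates of $\theta$. By exchangeability, we may use only the path between the first points of the two batches. Its direction is $\operatorname{dir}(\xi e_1-te_2)$, where $\xi=X_1-Y_1$.

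Both self terms equal $(\lambda+(1-\lambda)/d)\,\mathbb Ew_0$. Therefore
$$G_m(\mu,\nu_t)=-2\lambda\,\mathbb E\frac{t^2w_0}{\xi^2+t^2}+4\lambda t^2\,\mathbb E\frac{\xi M}{\xi^2+t^2}+O(t^2).$$
The middle term is $O(t^2)$, because $\mathbb E[M\mid\xi]=\xi/m$.

For the first term, $|t|/(\pi(z^2+t^2))$ is an approximate identity in $z$. The product of $\mathbb E[w_0\mid\xi=z]$ and the density of $\xi$ is bounded and continuous, and that density equals $1/(2\sqrt\pi)$ at zero. The expansion follows with $c_m=\lambda\sqrt\pi\,\mathbb E[w_0\mid\xi=0]$, which is positive for $m\ge2$. ∎

### A.2. Proof of Theorem 1

**Reduction to $\mathbb R^d$.** If $g$ is affine, identify the hyperplane $F(\mathbb R^d)$ isometrically with $\mathbb R^d$. Then $F$ becomes an invertible affine map, and such maps preserve the notions in the theorem.

The tangential component of a uniform $\theta\in\mathbb S^d$ is $R\vartheta$, where $\vartheta$ is uniform on $\mathbb S^{d-1}$ and independent of $R\in(0,1)$. The kernel is thus the unaugmented one with $q(t)$ replaced by $\tilde q(t)=\mathbb E[R^pq(Rt)]$. Without augmentation, set $R=1$. From now on we work in $\mathbb R^d$ with the bounded, even, positive function $\tilde q$.

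**Notation.** For batches $\mathbf x,\mathbf y$ of size $k$, let
$$w(\theta;\mathbf x,\mathbf y)=\frac1k\min_\pi\sum_{i=1}^k|\theta\cdot(x_i-y_{\pi(i)})|^p,\qquad H_k(\mathbf x,\mathbf y)=\int w(\theta;\mathbf x,\mathbf y)\,\tilde q\big(\theta\cdot\operatorname{dir}(x_1-y_1)\big)\,d\theta,$$
where $\pi$ ranges over permutations. Exchangeability gives
$$K_k(\mu,\nu)=\iint H_k\,d\mu^{\otimes k}\,d\nu^{\otimes k}.\tag{2}$$

Fix $\nu$, and let $Y_2,\dots,Y_m,Y_2',\dots,Y_m'$ be i.i.d. from $\nu$. Let $\varphi_\theta(s)$ be the expected $W_p^p$ between the empirical measures of
$$(s,\theta\cdot Y_2,\dots,\theta\cdot Y_m)\quad\text{and}\quad(s,\theta\cdot Y_2',\dots,\theta\cdot Y_m').$$
Define
$$\Omega_x(u)=\int\varphi_\theta(\theta\cdot x)\,\tilde q(\theta\cdot u)\,d\theta,\qquad\langle\alpha,\beta\rangle_x=\iint\Omega_x\big(\operatorname{dir}(y-z)\big)\,\alpha(dy)\,\beta(dz).$$
The function $\Omega_x(u)$ is nonnegative, jointly continuous, and even in $u$.

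**Lemma 2 (second variation).** *Fix $x\in\mathbb R^d$. Let $h=\alpha-\beta$, where $\alpha$ and $\beta$ are probability measures on the ball $B(x,\delta)$ and $\delta\le1$. Then $G_{n,m}(\mu,\nu+\varepsilon h)$ is a polynomial in $\varepsilon$ whose quadratic coefficient is*
$$-\langle h,h\rangle_x+O(\delta).$$
*The implied constant does not depend on $\alpha$, $\beta$ or $\delta$.*

*Proof.* Expand (2) multilinearly. The quadratic coefficient is a finite sum of integrals. In each of them, two of the arguments that carried $\nu$ now carry $h$.

Call $x_1$ and $y_1$ the *active* arguments of $H_k$. As a function of any other argument, ranging over $B(x,1)$, $H_k$ is Lipschitz with constant $C(1+|x|+T)^{p-1}$. Here $T$ is the largest norm of the remaining arguments, so this constant is integrable. The measure $h$ has mass zero and lives on a ball of radius $\delta$. Hence every integral with $h$ in an inactive argument is $O(\delta)$.

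In $K_n(\mu,\nu)$ only one active argument carries $\nu$, so this term contributes $O(\delta)$. In $-K_m(\nu,\nu)$ exactly one integral remains, with $h$ in both active arguments. Replace these two arguments by $x$ inside $w$, and keep them inside $\operatorname{dir}(x_1-y_1)$. By the same Lipschitz bound the error is $O(\delta)$, and the result is $-\langle h,h\rangle_x$. ∎

**Lemma 3 (anisotropy).** *If $\nu$ is not a point mass, then the open set $U=\{x:\Omega_x\text{ is not constant}\}$ meets $\operatorname{supp}\nu$. Hence $\nu(U)>0$.*

*Proof.* *Step 1: removing the perturbation.* Fix $R\in(0,1]$ and an even $\ell\ge2$, and let $q_R(t)=q(Rt)$. By the Funk–Hecke and Rodrigues formulas, integration against $q_R(\theta\cdot u)$ multiplies spherical harmonics of degree $\ell$ by
$$c_{\ell,d}\int_{-1}^1q_R^{(\ell)}(t)\,(1-t^2)^{\ell+(d-3)/2}\,dt,\qquad c_{\ell,d}>0.$$
The $\ell$ integrations by parts behind this formula leave no boundary terms. Indeed, the term containing $q_R^{(j)}$ is $O\big((1-|t|)^{\min(j,\kappa)+(d-1)/2}\big)$.

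Up to a positive factor, $q^{(\ell)}(t)$ equals $\cosh(\kappa t)$ for vMF, and
$$\kappa(\kappa-1)\cdots(\kappa-\ell+1)\big[(1+t)^{\kappa-\ell}+(1-t)^{\kappa-\ell}\big]$$
for PS. As $\kappa$ is not an integer in the PS case, $q^{(\ell)}$ has one strict sign on $(-1,1)$. The multiplier has this sign for every $R$, so the multiplier of $\tilde q$ is nonzero. Therefore, if $\Omega_x$ is constant, so is the even continuous function $\theta\mapsto\varphi_\theta(\theta\cdot x)$.

*Step 2: the effect of a common point.* Let
$$V(\theta)=\frac1m\,\mathbb E\min_\pi\sum_{i=2}^m|\theta\cdot(Y_i-Y'_{\pi(i)})|^p.$$
Matching $s$ to $s$ shows, sample by sample, that $\varphi_\theta(s)\le V(\theta)$. We need two further facts.

(a) As $s$ increases to $\sup\operatorname{supp}(\theta\sharp\nu)\in(-\infty,\infty]$, we have $\varphi_\theta(s)\to V(\theta)$, with equality at this endpoint if it is finite. Indeed, when $s$ is the largest entry of both lists, the monotone matching pairs $s$ with $s$. Continuity and dominated convergence give the claim.

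(b) If $\theta\sharp\nu$ charges both $(-\infty,s)$ and $(s,\infty)$, then $\varphi_\theta(s)<V(\theta)$. Indeed, with positive probability, $\theta\cdot Y_i<s<\theta\cdot Y_j'$ for all $i,j$. On this event, replace the matched pairs $(y,y')$ and $(s,s)$ by $(y,s)$ and $(s,y')$. This strictly lowers the cost, since $p>1$.

*Step 3: contradiction.* Suppose that $U$ misses $\operatorname{supp}\nu$. By Step 1, $\varphi_\theta(\theta\cdot x)=c(x)$ for all $\theta$ and all $x\in\operatorname{supp}\nu$. Given $x$ and $y$ in the support, choosing $\theta\perp x-y$ shows that $c(x)=c(y)$. Call this common value $c$. By (a), $V(\theta)=c$ for every $\theta$.

Since $\nu$ is not a point mass, $V$ is positive somewhere, so $c>0$. The support therefore lies in no hyperplane, and it contains at least three points. Choose $\theta$ so that three such points have distinct projections, and let $x$ be the middle one. By (b), $c=\varphi_\theta(\theta\cdot x)<V(\theta)=c$, a contradiction. ∎

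**Lemma 4 (aligned pieces).** *Let $\lambda$ be a nonzero finite measure that vanishes on every Lipschitz hypersurface. For every unit vector $u$, every $\eta>0$ and every $j\ge1$, there are $2^j$ disjoint Borel sets of positive $\lambda$-measure such that $\operatorname{dir}(y-z)$ is within $\eta$ of $u$ or $-u$ whenever $y$ and $z$ lie in different sets.*

*Proof.* Suppose that no distinct $y,z\in\operatorname{supp}\lambda$ satisfy $|\operatorname{dir}(y-z)-u|<\eta$. Then $|u\cdot(y-z)|\le C_\eta|\Pi(y-z)|$ on the support, where $\Pi$ is the projection onto $u^\perp$. The support is thus the graph of a Lipschitz function on a subset of $u^\perp$. This function extends to all of $u^\perp$, which contradicts the assumption on $\lambda$.

Such $y$ and $z$ therefore exist, and small balls around them prove the case $j=1$. To pass from $j$ to $j+1$, apply the case $j=1$ to the restriction of $\lambda$ to each set. ∎

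For a given $x\in U$, let $u_+$ and $u_-$ be points where $\Omega_x$ attains its maximum $\Omega_+$ and its minimum $\Omega_-$. Put $\gamma=\Omega_+-\Omega_->0$.

**Proof of (i).** Apply the lemmas with $\nu=\mu$, and pick $x\in U\cap\operatorname{supp}\mu$. For $0<\eta<\delta/4$, let $\beta$ be the normalized restriction of $\mu$ to $B(x,\eta)$. Let $\alpha$ be uniform on the segment $x+\frac\delta2u_-+[0,\eta]u_+$. Then
$$\langle\alpha,\alpha\rangle_x=\Omega_+,\qquad\langle\beta,\beta\rangle_x\ge\Omega_-,\qquad\langle\alpha,\beta\rangle_x\to\Omega_-\quad\text{as }\eta\to0.$$
Thus $h=\alpha-\beta$ satisfies $\langle h,h\rangle_x\ge\gamma/2$ for small $\eta$. If $\delta$ is small, Lemma 2 shows that the quadratic coefficient of $G_m(\mu,\mu+\varepsilon h)$ is negative.

The kernel is symmetric, so $G_m(\mu,\nu)$ is a quadratic form in $\nu^{\otimes m}-\mu^{\otimes m}$. The constant and linear coefficients therefore vanish. For all small $\varepsilon>0$, $\mu+\varepsilon h$ is a probability measure with negative loss. ∎

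**Proof of (ii).** Take $U$ from Lemma 3. Let $\Sigma$ be a countable union of Lipschitz hypersurfaces of largest possible $\nu$-measure, and let $\lambda=\nu|_{U\setminus\Sigma}$. Then $\lambda$ vanishes on every Lipschitz hypersurface. Assume that $\lambda\ne0$, pick $x\in U\cap\operatorname{supp}\lambda$, and let $\delta$ be small.

Apply Lemma 4 to $\lambda|_{B(x,\delta)}$ with $u=u_-$ and $j=1$, obtaining sets $E,E'\subset B(x,\delta)$. Apply it again with $u=u_+$ to find $2^j$ pieces inside each of $E$ and $E'$. Let $\alpha$ be the average of the normalized restrictions of $\lambda$ to the pieces of $E$. Define $\beta$ from $E'$ in the same way.

Two independent draws from $\alpha$ fall in different pieces with probability $1-2^{-j}$, and the same holds for $\beta$. Hence, as $\eta\to0$ and $j\to\infty$,
$$\langle\alpha,\alpha\rangle_x\to\Omega_+,\qquad\langle\beta,\beta\rangle_x\to\Omega_+,\qquad\langle\alpha,\beta\rangle_x\to\Omega_-.$$
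We can thus arrange that $\langle h,h\rangle_x\ge\gamma$ for $h=\alpha-\beta$. The quadratic coefficient in Lemma 2 is then negative.

Both $\alpha$ and $\beta$ have bounded densities with respect to $\nu$. For all small $\varepsilon>0$, the measures $\nu\pm\varepsilon h$ are therefore probability measures, absolutely continuous with respect to $\nu$, and
$$G_{n,m}(\mu,\nu+\varepsilon h)+G_{n,m}(\mu,\nu-\varepsilon h)<2\,G_{n,m}(\mu,\nu).$$
One of the two has smaller loss than $\nu$. ∎

### A.3. Proof of Theorem 2

Write $\epsilon_m=m^{-1/(2p)}$.

**Proof of (i).** For measures on an interval of length $T$, $W_p^p$ is at most $T^p$ times the uniform distance between their distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality and Jensen's inequality then give, for $X\sim\bar\mu^{\otimes m}$,
$$\mathbb E\,\mathrm{SW}_p^r(P_X,\bar\mu)\le C\epsilon_m^r.$$
The same bound holds for $Y\sim\bar\nu^{\otimes m}$.

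By (1) and the triangle inequality for $\mathrm{SW}_p$, both self terms are at most $C\epsilon_m^r$. Hence $G_m\ge-C\epsilon_m^r$. If $G_m(\mu,\nu)\le0$, then also $K_m(\mu,\nu)\le C\epsilon_m^r$. Using (1) and the triangle inequality again,
$$\mathrm{SW}_p^r(\bar\mu,\bar\nu)\le C\big(K_m(\mu,\nu)+\epsilon_m^r\big)\le C\epsilon_m^r.\qquad∎$$

**Proof of (ii).** The data will consist of two small clusters. The random imbalance between the clusters determines the transport cost, and their shapes determine the paths.

*Step 1: construction.* By Rademacher's theorem, $F$ is differentiable on a dense set. Choose such a point $x_0$ in the interior of $B$, and let $J=DF(x_0)$, which is injective. Let $Z,Z'$ be independent and uniform on $[0,1]\times[0,\tau]^{d-1}$.

For $\tau=0$ and $v=\operatorname{dir}(Je_1)$, Lemma 1 gives
$$\mathbb E\,A_v\big(\operatorname{dir}J(Z-Z'-e_2)\big)<\mathbb E\,A_v\big(\operatorname{dir}J(Z-Z')\big).\tag{3}$$
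By dominated convergence, (3) persists for some $\tau\in(0,1)$ and all $v$ near $\operatorname{dir}(Je_1)$. Fix this $\tau$.

As $t\downarrow0$, $\operatorname{dir}(F(x_0+te_1)-F(x_0))$ tends to $\operatorname{dir}(Je_1)$. We can therefore choose a second interior point of differentiability $x_1\neq x_0$ such that (3) holds for
$$v=\operatorname{dir}(b-a),\qquad a=F(x_0),\quad b=F(x_1).$$
Write $A=A_v$ and $\rho=\frac12(\delta_a+\delta_b)$. Let $s=\eta\epsilon_m$, where $\eta>0$ is chosen in Step 5. Define
$$\mu_m=\tfrac12\operatorname{Law}(x_0+sZ)+\tfrac12\operatorname{Law}(x_1+sZ),$$
$$\nu_m^*=\tfrac12\operatorname{Law}\big(x_0+s(Z+e_2)\big)+\tfrac12\operatorname{Law}(x_1+sZ).$$
These measures have densities, and they are supported in $B$ for large $m$. Their lifts are within $C_1s$ of $\rho$ in $W_p$, where $C_1=(\sqrt d+1)\operatorname{Lip}(F)$.

*Step 2: comparison with $\rho$.* We claim that every probability measure $\lambda$ on $F(B)$ satisfies
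$$W_p(\lambda,\rho)\le C_2\,\mathrm{SW}_p(\lambda,\rho).\tag{4}$$
Let $\lambda^\circ$ be obtained by moving each point to the nearer of $a$ and $b$, and let $I=\int\min(|y-a|,|y-b|)^p\,d\lambda(y)$. Then $W_p^p(\lambda,\lambda^\circ)\le I$.

Choose $c_0>0$ such that $\{\theta:|\theta\cdot e_1|<c_0\}$ has measure at most $1/4$. A union bound gives
$$\mathrm{SW}_p^p(\lambda,\rho)\ge\iint\min\big(|\theta\cdot(y-a)|,|\theta\cdot(y-b)|\big)^p\,d\theta\,d\lambda(y)\ge\tfrac12c_0^pI.$$
For measures on $\{a,b\}$, $W_p$ is a fixed multiple of $\mathrm{SW}_p$. Hence
$$W_p(\lambda,\rho)\le I^{1/p}+C\,\mathrm{SW}_p(\lambda^\circ,\rho)\le I^{1/p}+C\big(I^{1/p}+\mathrm{SW}_p(\lambda,\rho)\big),$$
which proves (4). Put $C_0=\max\{C_1,C_2(C_1+1)\}$. This constant does not depend on $\eta$.

*Step 3: cluster shapes.* Let $\alpha$ and $\beta$ be compactly supported probability measures without atoms. We say that a sequence $\lambda_m\in\mathcal P(F(B))$ has *shape* $(\alpha,\beta)$ if:

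- $W_p(\lambda_m,\rho)\le C_0s$ for large $m$;
- the images of $\lambda_m$ under $y\mapsto(y-a)/s$ and $y\mapsto(y-b)/s$ converge vaguely to $\frac12\alpha$ and $\frac12\beta$, respectively.

Sequences may be indexed by any infinite set of batch sizes. Let $\alpha_0$, $\alpha_1$ and $\beta_0$ be the laws of $JZ$, $J(Z+e_2)$ and $DF(x_1)Z$. By differentiability, $\bar\mu_m$ has shape $(\alpha_0,\beta_0)$ and $\bar\nu_m^*$ has shape $(\alpha_1,\beta_0)$.

Moreover,
$$\mathrm{SW}_p(\bar\mu_m,\bar\nu_m)=o(s)\quad\Longrightarrow\quad\bar\nu_m\text{ has shape }(\alpha_0,\beta_0).\tag{5}$$
The first condition follows from (4). For the second, note that any two measures $\lambda,\lambda'$ satisfy $|\hat\lambda(t\theta)-\hat\lambda'(t\theta)|\le|t|\,W_1(\theta\sharp\lambda,\theta\sharp\lambda')$. For $\psi\in C_c^\infty$, Fourier inversion in polar coordinates then gives
$$\Big|\int\psi\,d(\lambda-\lambda')\Big|\le C_\psi\,\mathrm{SW}_p(\lambda,\lambda').$$
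Apply this to the rescaled measures, whose $\mathrm{SW}_p$ distance tends to zero.

Now let $\lambda_m$ and $\lambda_m'$ have shapes $(\alpha,\beta)$ and $(\alpha',\beta')$. Then $\iint A(\operatorname{dir}(y-z))\,d\lambda_m(y)\,d\lambda'_m(z)$ converges to
$$\bar A=\tfrac12A(v)+\tfrac14\iint A(\operatorname{dir}(y-z))\,d\alpha\,d\alpha'+\tfrac14\iint A(\operatorname{dir}(y-z))\,d\beta\,d\beta'.\tag{6}$$
Indeed, for a large fixed $T$, each of the balls $B(a,Ts)$ and $B(b,Ts)$ has mass tending to $1/2$, and the rescaled conditional laws converge weakly. Directions between the two balls tend to $\pm v$. Within one ball, the integrand is continuous off the diagonal, which is null for the limit law.

*Step 4: asymptotics of the kernel.* For such sequences, let $X\sim\lambda_m^{\otimes m}$ and $Y\sim(\lambda_m')^{\otimes m}$ be independent. Put $C_*=|a-b|^r\,\mathbb E|\mathcal N(0,\frac12)|^{r/p}$. We claim that
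$$\limsup_m\big|\epsilon_m^{-r}\,\mathbb E\,\mathcal D^r(P_X,P_Y)-C_*\bar A^{r/p}\big|\le\omega(\eta),\tag{7}$$
where $\omega$ does not depend on the sequences and $\omega(\eta)\to0$ as $\eta\to0$.

Couple each $X_i$ optimally with $\xi_i\sim\rho$ and each $Y_i$ with $\xi_i'\sim\rho$, with all pairs independent. Let $N$ and $N'$ count the occurrences of $a$ among the $\xi_i$ and the $\xi_i'$. Set
$$\Delta=\Big(\frac1m\sum_i|X_i-\xi_i|^p\Big)^{1/p}+\Big(\frac1m\sum_i|Y_i-\xi_i'|^p\Big)^{1/p}.$$
For every $\theta$, the triangle inequality gives
$$\Big|W_p(\theta\sharp P_X,\theta\sharp P_Y)-\big(|N-N'|/m\big)^{1/p}\,|\theta\cdot(a-b)|\Big|\le\Delta.\tag{8}$$
Minkowski's inequality in $L^p(\sigma_{P_X,P_Y})$ yields $|\mathrm{RPSW}_p(P_X,P_Y)-\epsilon_mS|\le\Delta$, where
$$S=|a-b|\Big(\frac{|N-N'|}{\sqrt m}\,\hat A\Big)^{1/p},\qquad\hat A=\frac1{m^2}\sum_{i,j}A\big(\operatorname{dir}(X_i-Y_j)\big).$$

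The variable $\hat A\in[0,1]$ has variance $O(1/m)$, so it tends to $\bar A$ in probability by (6). Also, $(N-N')/\sqrt m$ converges in law to $\mathcal N(0,\frac12)$ and has bounded moments of all orders. Hence $S$ has bounded moments of all orders, and $\mathbb ES^r\to C_*\bar A^{r/p}$.

To bound $\Delta$, let $T_i\in[0,T]$ be i.i.d. with mean $t$. For every integer $j\ge1$,
$$\mathbb E\Big(\frac1m\sum_iT_i\Big)^j\le\Big(t+\frac{jT}m\Big)^j,$$
as one sees by expanding the power and bounding repeated factors by $T$. Here $t\le(C_0\eta)^pm^{-1/2}$, so
$$\limsup_m\|\Delta/\epsilon_m\|_{L^k}\le2C_0\eta\qquad\text{for every }k\ge1.$$
This proves (7) for RPSW. For $r\ge1$ we use Minkowski's inequality in $L^r$, and for $r<1$ we use $|y^r-z^r|\le|y-z|^r$.

For IWRPSW, let $w_{\max}=\max_\theta W_p^p(\theta\sharp P_X,\theta\sharp P_Y)$. By (8), it tends to zero in probability. Bounding the normalized weights gives
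$$\mathrm{RPSW}_p^p\le\mathrm{IWRPSW}_p^p\le\min\Big\{L,\frac{f(w_{\max})}{f(0)}\Big\}\,\mathrm{RPSW}_p^p.$$
The factor on the right is bounded and tends to one in probability. By the Cauchy–Schwarz inequality and the moment bounds above, the two expected kernels differ by $o(\epsilon_m^r)$. So (7) holds for IWRPSW as well.

*Step 5: conclusion.* The limit (6) has the same value $\bar A_0$ for the pairs $(\bar\mu_m,\bar\mu_m)$ and $(\bar\nu_m^*,\bar\nu_m^*)$, because $\alpha_1$ is a translate of $\alpha_0$. By (3), its value $\bar A_1$ for $(\bar\mu_m,\bar\nu_m^*)$ is strictly smaller. Put
$$\Gamma=2C_*\big(\bar A_0^{r/p}-\bar A_1^{r/p}\big)>0.$$
This number does not depend on $\eta$, so we can fix $\eta$ with $\omega(\eta)\le\Gamma/16$. By (7),
$$\limsup_m\epsilon_m^{-r}G_m^*(\mu_m)\le\limsup_m\epsilon_m^{-r}G_m(\mu_m,\nu_m^*)\le-\Gamma+4\omega(\eta)\le-\tfrac34\Gamma.$$
This is the claimed bound on $G_m^*$.

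Suppose that the bound on the distance failed for all $c$ and $m_0$. Along a subsequence, there would be near-minimizers $\nu_m$ with $\mathrm{SW}_p(\bar\mu_m,\bar\nu_m)=o(\epsilon_m)$. As near-minimizers, they satisfy
$$\limsup_m\epsilon_m^{-r}G_m(\mu_m,\nu_m)\le-\tfrac38\Gamma.$$
On the other hand, (5) shows that $\bar\nu_m$ has the same shape as $\bar\mu_m$. All three terms of the loss then have $\bar A=\bar A_0$, and (7) gives
$$\liminf_m\epsilon_m^{-r}G_m(\mu_m,\nu_m)\ge-4\omega(\eta)\ge-\tfrac14\Gamma.$$
This is a contradiction. ∎

### A.4. Proof of Proposition 2

We use the following theorem of Lyons (2013). Let $\xi,\xi'\sim\pi$ and $\zeta,\zeta'\sim\pi'$ be independent elements of a separable Hilbert space, with finite first moments. Then
$$2\,\mathbb E\|\xi-\zeta\|-\mathbb E\|\xi-\xi'\|-\mathbb E\|\zeta-\zeta'\|\ge0,$$
with equality if and only if $\pi=\pi'$.

Quantile functions embed $(\mathcal P_2(\mathbb R),W_2)$ isometrically in $L^2(0,1)$. Hence $\mathcal E_m(\theta)\ge0$, and equality forces $\theta\sharp P_X$ and $\theta\sharp P_Y$ to have the same law. Taking mean measures then gives $\theta\sharp\bar\mu=\theta\sharp\bar\nu$.

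The function $\mathcal E_m$ is even, and the even part of $\sigma_{\bar\mu,\bar\nu}$ has a positive density. If the integral vanishes, the projections therefore agree for almost every $\theta$. The characteristic functions of $\bar\mu$ and $\bar\nu$ then coincide, and so $\mu=\nu$. The converse is immediate. ∎

## B. Related Works

**Mini-batch transport losses.** Bellemare et al. (2017) and Stanczuk et al. (2021) exhibit wrong minimizers of uncorrected mini-batch Wasserstein losses. Fatras et al. (2020) asked whether the corrected loss is nonnegative. The closest earlier result is that of Fatras et al. (2021, Section 3.5), who compute negative values for a particular configuration with an unsliced Wasserstein kernel. Our failure has a different source, since it disappears for $\mathrm{SW}_2$. Theorem 1 also covers all non-Dirac data distributions, and Theorem 2 gives the sharp order of the resulting error.

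**Negative type.** Salimans et al. (2018) justify their loss by the fact that the kernel is a metric. The property that makes an energy distance nonnegative is negative type (Lyons, 2013), which $\mathrm{SW}_2$ has because it is Hilbertian (Kolouri et al., 2016). A failure of negative type would not by itself imply our results, since the law of a batch is constrained to be a product measure.

**Interaction energies.** Balagué et al. (2013) use small-scale perturbations to restrict the dimension of local minimizers. Carrillo & Shu (2022) use small-scale concavity for anisotropic kernels. Our second-variation strategy follows this idea. The steps specific to random paths are Lemmas 2 and 3. The cone criterion in Lemma 4 is classical (Mattila, 1995, Chapter 15).

**Sliced distances near discrete measures.** Park & Slepčev (2025) compare sliced and unsliced Wasserstein distances near discrete measures. Inequality (4) is an elementary two-point estimate of the same kind.
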